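# Optimal Bayesian Differential Privacy over Unknown Lazy Binary Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian differential privacy (BDP) is defined relative to a prior, and mechanisms for releasing a Markov chain are usually calibrated to its transition probabilities. In this paper, we show that lazy binary chains need no such calibration. We construct one linear-time, non-local mechanism that is $\varepsilon$-BDP for all lazy binary chains at once, including time-varying ones. On every input, of any length $n$, it changes an expected $O(e^{-\varepsilon/3})$ fraction of the bits. On the symmetric chain with switching probability $\theta$, its error is $O(\min\{e^{-\varepsilon/3},e^{-\varepsilon}/\theta^2\})$. For $n\ge 6/\theta$, we prove a matching lower bound for every mechanism with the same privacy guarantee. In contrast, for $\varepsilon\ge1$ and sufficiently long and slow chains, every non-interactive local mechanism has error $\Omega(e^{-\varepsilon/4}/\varepsilon)$, even if it knows the chain. Lastly, we show that without laziness, or with three states, small worst-case error requires a budget that grows with $n$.

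## 1 Introduction

Differential privacy (DP) [4] limits the effect of one record on a published output. In a time series, however, a record can often be inferred from the records around it. Bayesian differential privacy [12] accounts for this. It fixes a distribution for the data and limits what the output reveals about any record, whichever other records the adversary knows.

Chakrabarti, Gao, Saraf, Schoenebeck and Yu [3] studied the release of a binary time series under BDP. Their data come from a known stationary Markov chain that is *lazy*, meaning that it is more likely to stay than to switch. They calibrate randomized response to the chain, and report that a family of correlated noise mechanisms gives no improvement. They also test experimentally whether their guarantee survives a misspecified model, and suggest that giving up locality might allow less noise.

Dependence on the model is a serious restriction. Suppose Alice wants to publish when her heart rate was elevated. Her switching probabilities differ between sleep and exercise, and an adversary who knows her schedule may have a better model than she does. She could calibrate to the strongest conceivable correlation, but then randomized response becomes pure noise. We ask whether she can publish an accurate series that is private under *every* lazy chain, and what the best possible accuracy is.

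### 1.1 Our Contribution

Call a mechanism *universally $\varepsilon$-BDP* if it is $\varepsilon$-BDP for every lazy binary chain, with transition probabilities that may change at each step. Our main contribution is to determine the optimal error of such mechanisms up to absolute constants. When the data come from the symmetric chain with switching probability $\theta$ and length $n\ge6/\theta$, the optimal fraction of wrong bits is

$$\Theta\big(\min\{e^{-\varepsilon/3},\ e^{-\varepsilon}/\theta^2\}\big).$$

One mechanism attains this for all $\theta$ without being told $\theta$. Its $O(e^{-\varepsilon/3})$ bound holds for every fixed input. Thus a budget of $3\ln(1/\delta)\pm O(1)$ is necessary and sufficient for worst-case error $\delta$ at all lengths. The mechanism reads the whole series, which is natural when one person owns it.

We also bound how far the local approach can be improved. For $\varepsilon\ge1$ and sufficiently long and slow chains, every non-interactive local mechanism has error $\Omega(e^{-\varepsilon/4}/\varepsilon)$. This allows knowledge of the chain, a different randomizer at each position, and arbitrary post-processing. For large $\varepsilon$, our mechanism therefore beats all of them on these chains. The proof also shows that the most ignorant adversary is not always the strongest, contrary to Theorem 2 of [3].

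Our constants are large and not optimized, so the upper bound is informative only for large $\varepsilon$. The matching lower bound uses privacy under time-varying chains. We do not claim it for mechanisms that are private only under stationary chains.

### 1.2 Related Work

BDP is an instance of Pufferfish privacy [7], and the closest work to ours is [3]. Zhao et al. [15], Lange et al. [8] and Bai et al. [1] convert DP guarantees into guarantees for correlated data, at a price that depends on the strength of the correlation. The Markov quilt mechanism of Song et al. [11] handles a class of chains, with noise governed by the worst chain in the class. Redaction mechanisms [9, 13] protect designated parts of a Markov sequence. Benvenuti and Hale [2] release trajectories under a form of DP defined from a public transition matrix.

We borrow several ideas. Proving inferential privacy by a coupling is the idea behind the Wasserstein mechanism [11]. Our Lemma 1 is a Markov analogue of the equivalence between DP and Pufferfish privacy for all product priors [7], and it produces a neighbor relation in the style of Blowfish privacy [6]. Our first stage is modeled on PrivTree [14], which partitions a domain at a privacy cost independent of the depth. PrivTree subtracts a bias proportional to the depth from each count. We use a data-dependent discount instead, which keeps the error independent of $n$. Our noise has the form of an exponential mechanism [10]. It modifies the Markov noise of [3, Section 3.3] by pinning the noise to zero at the ends of each run of the data. The main lower bound is a packing argument in the style of [5].

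To our knowledge, no earlier mechanism releases the whole series accurately while satisfying BDP for all lazy binary chains.

**Roadmap.** Section 2 gives the definitions and a prior-free description of universal BDP. Section 3 presents the mechanism, outlines its analysis, and states the lower bounds. Section 4 compares it with local mechanisms and earlier results. Full proofs are in Appendix A.

## 2 Preliminaries

A database is a string $x\in\{0,1\}^n$. A *run* of $x$ is a maximal interval on which $x$ is constant. A *switch* is an index $i\ge2$ with $x_i\ne x_{i-1}$. We write $d$ for Hamming distance, $|z|$ for the number of ones in a string $z$, and $\mathbf 1_I$ for the indicator string of $I$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 Markov Chains

A Markov chain $X_1,\dots,X_n$ is given by an initial distribution and transition matrices $P_1,\dots,P_{n-1}$, all with positive entries. It is *lazy* if every diagonal entry of every $P_j$ exceeds $1/2$. This includes all the chains studied in [3]. For $\theta\in(0,1/2)$, the *symmetric chain* $\mu_\theta$ starts from a uniform bit and switches with probability $\theta$ at each step.

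### 2.2 Mechanisms and Error

Unless stated otherwise, a mechanism $\mathcal M$ outputs a string $Z\in\{0,1\}^n$. Its error is

$$\operatorname{err}(\mathcal M,x)=\tfrac1n\,\mathbb E\,d(x,\mathcal M(x)),\qquad \operatorname{err}_\theta(\mathcal M)=\mathbb E_{X\sim\mu_\theta}\operatorname{err}(\mathcal M,X).$$

Its *worst-case error* is $\max_x\operatorname{err}(\mathcal M,x)$. Post-processing preserves the privacy notions below, so our lower bounds also cover estimates computed from other kinds of output.

A *local* mechanism publishes independent reports $Y_i\sim B_i(\cdot\mid x_i)$, where each $B_i$ is a fixed channel with a finite output alphabet. In particular, it is non-interactive. Privacy is required of $Y$, and error is measured for an arbitrary estimate $Z$ computed from $Y$.

### 2.3 Bayesian Differential Privacy

**Definition 1** ([12]). A mechanism $\mathcal M$ is *$\varepsilon$-BDP* for a distribution of $X$ if

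$$\Pr[\mathcal M(X)=s\mid X_i=a,\ X_K=x_K]\le e^\varepsilon\Pr[\mathcal M(X)=s\mid X_i=a',\ X_K=x_K]$$

for all $i$, all $K\subseteq[n]\setminus\{i\}$, all values $a,a',x_K$, and all outputs $s$. It is *universally $\varepsilon$-BDP* if this holds for every lazy binary Markov chain.

### 2.4 The Semantics of Universal BDP

Universal BDP can be stated without mentioning a prior.

**Definition 2.** Databases $x$ and $y$ are *run neighbors* if the positions where they differ form a nonempty interval on which $x$, and hence also $y$, is constant.

**Lemma 1.** *A mechanism $\mathcal M$ is universally $\varepsilon$-BDP if and only if, for all run neighbors $x,y$ and all outputs $s$,*

$$\Pr[\mathcal M(x)=s]\le e^\varepsilon\Pr[\mathcal M(y)=s].\tag{1}$$

Appendix A.1 gives the proof. In Alice's terms, she can deny any one uninterrupted episode, however long it lasted. The lemma also shows that universal BDP implies DP, and that budgets add when independently randomized mechanisms are run on the same data.

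## 3 Optimal Mechanisms for Universal BDP

The all-zero and all-one databases are run neighbors. Independent noise can hide the difference between them only by erasing nearly everything. An accurate mechanism must instead flip long intervals together, and do so rarely.

Our mechanism privately chooses sample points so that a typical long run contains about $e^{\varepsilon/3}$ of them. It then flips intervals of samples inside each run. A run offers about $e^{2\varepsilon/3}$ such intervals, each flipped with probability about $e^{-\varepsilon}$. Both the sampling and the flipping therefore cost about $e^{-\varepsilon/3}$.

For $\varepsilon<4$, the mechanism outputs a fixed string. For $\varepsilon\ge4$, set

$$w=e^{-\varepsilon/3},\qquad p=\sqrt{8e^{1-\varepsilon}}<1,\qquad g(\lambda)=1-\frac{1-e^{-\lambda}}{10\lambda},\qquad g(0)=\frac9{10}.$$

The function $g$ is increasing on $[0,\infty)$, with values in $[9/10,1)$. If $n$ is not a power of two, we append $0101\ldots$ until it is, and truncate the output. This preserves run neighbors and at most doubles the error. The *dyadic intervals* are obtained from $[n]$ by repeated halving, and they form a binary tree.

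> **Algorithm 1: Run Noise Mechanism**
>
> **Input:** a database $x$ and a budget $\varepsilon\ge4$. **Result:** a sanitized database $Z$.
>
> 1. **Compute loads.** Let $N_v$ be the number of switches in the dyadic interval $v$. Give the root weight $\omega_{[n]}=1/60$. Going down the tree, set $\lambda_v=\omega_vN_v$ and give both children of $v$ the weight $\omega_v\,g(\lambda_v)$.
> 2. **Partition.** Start at the root. On reaching $v$, stop with probability $\frac34e^{-\lambda_v}$, or with probability $1$ if $|v|=1$. Otherwise split $v$ and continue independently in both children. The intervals where this process stops are the *cells*.
> 3. **Sample.** The *rank* $k_C$ of a cell $C$ is one plus the number of its proper ancestors that have a cell as a child. From left to right, cut $C$ into blocks of length $h_C=\lceil wk_C^2|C|\rceil$ and a remainder shorter than $h_C$. The first position of each block is a *sample point*.
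> 4. **Add noise.** For each run $R$ of $x$, let $m(R)$ be its number of sample points. Independently for each run, draw $\xi\in\{0,1\}^{m(R)}$ with probability proportional to $p^{J(\xi)}$, where $J(\xi)$ is the number of switches of the string $0\xi0$. XOR $\xi$ with the sampled bits of $R$.
> 5. **Output.** Fill each block with its noisy sample, and each remainder with zeros.

The noise in Step 4 is a symmetric chain with switching probability $p/(1+p)$, started at $0$ and conditioned to end at $0$. It can be sampled with one backward and one forward pass. The whole algorithm therefore takes $O(n)$ real-arithmetic operations.

**Theorem 1.** *For all $n\ge1$ and $\varepsilon\ge0$, the mechanism $\mathcal M$ above is universally $\varepsilon$-BDP, and*

$$\operatorname{err}(\mathcal M,x)=O(e^{-\varepsilon/3})\quad\text{for every }x\in\{0,1\}^n.$$

*Moreover, $\operatorname{err}_\theta(\mathcal M)=O(\min\{e^{-\varepsilon/3},e^{-\varepsilon}/\theta^2\})$ for every $\theta\in(0,1/2)$.*

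### 3.1 Proof Sketch for Theorem 1

The analysis rests on four lemmas, proved in Appendices A.2–A.5. The first says that the partition costs one unit of budget, whatever its depth. Each split uses up some load, and one switch supplies only a bounded amount.

**Lemma 2.** *For run neighbors $x,y$, the probabilities of any partition in Step 2 differ by a factor of at most $e$.*

Next, hiding a flipped interval requires two changes in the noise, whatever the interval's length.

**Lemma 3.** *Fix the sample points. For run neighbors $x,y$, the probabilities of any string of noisy samples differ by a factor of at most $8/p^2$. A sample in a run $R$ is flipped with probability at most $p^2m(R)^2$.*

Since $e\cdot8/p^2=e^\varepsilon$, these two lemmas give privacy. For accuracy, the samples must be dense enough to describe $x$.

**Lemma 4.** *Fix $x$. Let $C$ be the cell containing a uniform position chosen independently of the partition. Then $\mathbb E N_C^4=O(1)$, and $\Pr[k_C\ge j+2]\le2^{-j}$ for all integers $j\ge0$.*

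The samples must also be sparse enough to keep the noise small. This is the purpose of the ranks. A long run next to a region of frequent switches can contain on the order of $\log n$ cells. Their ranks tend to increase toward the end of the run, so their numbers of samples are summable.

**Lemma 5.** *For every $x$ and every run $R$ of $x$, we have $\mathbb E\,m(R)^2=O(w^{-2})$.*

By Lemma 4, replacing blocks by their samples causes error $O(w)$. By Lemmas 3 and 5, the noise causes error $O(p^2/w^2)=O(w)$. Appendix A.6 completes the proof, including the bound in terms of $\theta$.

### 3.2 No Universal Mechanism Does Better

The next theorem allows the mechanism to be tuned for accuracy on one known chain. Only its privacy must be universal.

**Theorem 2.** *Let $\theta\in(0,1/2)$, $n\ge6/\theta$ and $\varepsilon\ge0$. Every universally $\varepsilon$-BDP mechanism $\mathcal M$ satisfies*

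$$\operatorname{err}_\theta(\mathcal M)=\Omega\big(\min\{e^{-\varepsilon/3},\ e^{-\varepsilon}/\theta^2\}\big).$$

The exponent comes from the two endpoints of an interval. A mechanism with error $\delta\ge\theta$ distinguishes about $\delta^{-2}$ intervals within a stretch of length about $1/\theta$. When that stretch is constant, it must falsely report each of them with probability about $e^{-\varepsilon}$ or more. Hence $\delta\gtrsim e^{-\varepsilon}\delta^{-2}$. Appendix A.7 gives the proof. Taking $\theta=e^{-\varepsilon/3}/3$ yields the following.

**Corollary 1.** *For $n\ge18e^{\varepsilon/3}$, the least worst-case error of a universally $\varepsilon$-BDP mechanism is $\Theta(e^{-\varepsilon/3})$.*

### 3.3 Can the Restrictions Be Removed?

Our mechanism is non-local, and it covers only lazy chains on two states. Removing any one of these restrictions forces the budget to grow with $n$.

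**Theorem 3.** *Let $n\ge2$, and let $\mathcal M$ have worst-case error at most $1/100$.*

*(a) If $\mathcal M$ is local and $\varepsilon$-BDP for every $\mu_\theta$, then $\varepsilon\ge0.98\,n$.*

*(b) If $\mathcal M$ is $\varepsilon$-BDP for all time-varying binary chains, lazy or not, then $\varepsilon\ge2\ln n-\ln72$.*

*(c) If $\mathcal M$ has inputs and outputs in $\{0,1,2\}^n$ and is $\varepsilon$-BDP for all time-varying lazy three-state chains, then $\varepsilon\ge\lfloor n/24\rfloor/8$.*

The proof is in Appendix A.8.

## 4 Comparative Evaluations

We now compare Algorithm 1 analytically with mechanisms that need to be private for only one known chain.

### 4.1 Local Noise Is Insufficient Even for a Known Chain

For a local mechanism, define

$$a_i=\max_y\ln\frac{B_i(y\mid1)}{B_i(y\mid0)},\qquad a(U)=\sum_{i\in U}a_i.$$

BDP with $K=[n]\setminus\{i\}$ forces the two report distributions to have the same support. The maximum is over this support, and $0\le a_i<\infty$. The next lemma shows that two adjacent windows cannot both be very informative.

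**Lemma 6.** *Let a local mechanism be $\varepsilon$-BDP for $\mu_\theta$. Let $\ell\ge1$ be an integer with $\tau=\theta\ell\le1/8$, and let $2\ell<i\le n-2\ell$. If both $a([i-\ell,i-1])$ and $a([i+1,i+\ell])$ are at least $2\ln(1/\tau)$, then*

$$e^\varepsilon\ge\frac1{121\,\tau^4}.$$

*This likelihood ratio is reached or exceeded by an adversary who knows only $X_{i-2\ell}$ and $X_{i+2\ell}$.*

A switch inside an uninformative window cannot be located accurately. This gives the following bound.

**Theorem 4.** *Let $\varepsilon\ge1$, $0<\theta\le e^{-\varepsilon/4}/(1000\varepsilon)$ and $n\ge1/\theta$. For every local mechanism that is $\varepsilon$-BDP for $\mu_\theta$, every estimate computed from its reports has*

$$\operatorname{err}_\theta=\Omega(e^{-\varepsilon/4}/\varepsilon).$$

Both proofs are in Appendix A.9. In this range, Algorithm 1 improves on every local mechanism by a factor $\Omega(e^{\varepsilon/12}/\varepsilon)$, while meeting a stronger privacy requirement.

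### 4.2 Comparison to Previous BDP Results

Consider randomized response with flip probability $\rho<1/2$, so that $a_i=a=\ln\frac{1-\rho}\rho$. Under the hypotheses of Theorem 4, its proof gives $a=O(\varepsilon e^{\varepsilon/4}\theta)$. Thus, at any fixed budget, $\rho$ must tend to $1/2$ as $\theta\to0$. The error bound for Algorithm 1 does not deteriorate in this limit. It also follows that no conversion valid for all $\varepsilon'$-DP mechanisms can give universal $\varepsilon$-BDP with an $\varepsilon'>0$ independent of $n$.

Lemma 6 also bears on the calibration in [3]. Theorem 2 of that paper asserts that the adversary with $K=\emptyset$ has the largest privacy loss. By the Markov property, that adversary's likelihood ratio is at most $e^a/\theta^2$. Now fix $\rho$, let $\theta\to0$, and take $\ell=\lceil(2/a)\ln(1/\theta)\rceil$ and $n\ge4\ell+1$. Lemma 6 gives an adversary with likelihood ratio at least $1/(121\theta^4\ell^4)$, which is eventually larger. So the assertion fails for slow chains, and calibrating to the ignorant adversary does not in general give BDP with the same budget. None of our proofs uses a result of [3].

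## 5 Conclusion

We showed that a binary time series can be released accurately under BDP for all lazy Markov chains at once. For long series, the optimal worst-case error is $\Theta(e^{-\varepsilon/3})$. Among universally private mechanisms, ours is also optimal up to constants on every sufficiently long symmetric chain.

Three questions remain. First, our constants say nothing useful about small $\varepsilon$, where one would like the best advantage over random guessing. Second, requiring privacy only for stationary lazy chains may permit a better exponent than $1/3$. Lastly, Algorithm 1 sees the whole series, and we do not know how much of its accuracy survives when bits must be released as they arrive.

## A Detailed Proofs

### A.1 Proof of Lemma 1

Suppose (1) holds. Fix a lazy chain, $i$, $K$ and $x_K$. Given $X_i$ and $X_K=x_K$, the parts of $X$ to the left and right of $i$ are independent Markov chains, read outward from $i$.

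On the right, the chain moves from $a$ at position $j$ to $b$ with probability proportional to $P_j(a,b)H(b)$. Here $H(b)$ is the probability, given $X_{j+1}=b$, of agreeing with $x_K$ at positions $\ge j+1$. On the left, it moves from $a$ to $b$ with probability proportional to $P_{j-1}(b,a)H'(b)$. Here $H'(b)$ is the probability that $X_{j-1}=b$ and $X$ agrees with $x_K$ at positions $\le j-1$. Neither $H$ nor $H'$ depends on $a$ or on $X_i$.

Every diagonal entry of a transition matrix exceeds every off-diagonal entry. So, in both directions, moving to $1$ is at least as likely from $1$ as from $0$. Run one copy from $X_i=0$ and one from $X_i=1$, using a common uniform variable at each step. The pair $(0,1)$ never moves to $(1,0)$, and equal states stay equal. The copies are therefore always run neighbors. Averaging (1) over this coupling gives BDP.

Conversely, let $x,y$ be run neighbors that differ on $I$. Consider the chain with a uniform start that switches with probability $\tau$ at steps with both endpoints in $I$, and with probability $1/4$ at other steps. Take $i\in I$ and $K=[n]\setminus I$, and condition on $X_K=x_K$. As $\tau\to0$, the laws of $X$ given the two values of $X_i$ converge to the point masses at $x$ and $y$. The BDP inequality converges to (1). ∎

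### A.2 Proof of Lemma 2

Steps 1 and 2 depend only on the set $S$ of switches. The switch sets of run neighbors differ in at most two elements. It therefore suffices to show that adding one element to $S$ changes each log-probability by at most $1/2$. Use primes for quantities after the addition.

Since $N'_v\ge N_v$ and $g$ is increasing, induction down the tree gives $\omega'_v\ge\omega_v$ and $\lambda'_v\ge\lambda_v$ for all $v$. The loads of the two children of $v$ sum to

$$\lambda_vg(\lambda_v)=\lambda_v-\tfrac1{10}(1-e^{-\lambda_v}).$$

Fix a partition. Summing this identity over its split intervals gives

$$\sum_{\text{cells }C}\lambda_C+\frac1{10}\sum_{\text{split }v}(1-e^{-\lambda_v})=\frac{|S|}{60}.$$

Subtracting this from its primed version, we get

$$\sum_{\text{cells }C}(\lambda'_C-\lambda_C)+\frac1{10}\sum_{\text{split }v}(e^{-\lambda_v}-e^{-\lambda'_v})=\frac1{60},\tag{2}$$

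and every term is nonnegative. The log-probability of the partition changes by

$$-\sum_{\text{cells }C,\ |C|>1}(\lambda'_C-\lambda_C)+\sum_{\text{split }v}\ln\frac{1-\frac34e^{-\lambda'_v}}{1-\frac34e^{-\lambda_v}}.$$

Each denominator is at least $1/4$, so each logarithm lies between $0$ and $3(e^{-\lambda_v}-e^{-\lambda'_v})$. By (2), the change lies in $[-1/60,1/2]$. ∎

### A.3 Proof of Lemma 3

For a run with $L\ge0$ samples, the normalizing constant in Step 4 is

$$\sum_{j\text{ even}}\binom{L+1}jp^j=(1+p)^Lc_L,\qquad c_L=\frac12\left[(1+p)+(1-p)\Big(\frac{1-p}{1+p}\Big)^L\right]\in\left[\tfrac12,1\right].$$

Let the sample points be $t_1<\dots<t_m$, and fix noisy samples $z\in\{0,1\}^m$. Put $\xi_j=z_j\oplus x_{t_j}$ and $\xi_0=\xi_{m+1}=0$. For $0\le j\le m$, define

$$\phi_j=\begin{cases}|\xi_j-\xi_{j+1}|&\text{if }1\le j<m\text{ and }t_j,t_{j+1}\text{ lie in one run of }x,\\ \xi_j+\xi_{j+1}&\text{otherwise.}\end{cases}$$

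Then $\phi_j\in\{0,1,2\}$, it has the parity of $\xi_j+\xi_{j+1}$, and

$$\Pr[z\mid x]=\frac{p^{\sum_j\phi_j}}{(1+p)^m\prod_Rc_{m(R)}}.$$

Replace $x$ by a run neighbor $y$ that differs from it on $I$. We claim that $\sum_j\phi_j$ changes by at most $2$.

If $I$ contains no sample point, then $\xi$ is unchanged and at most one $\phi_j$ changes, which proves the claim. Otherwise, let $I$ contain exactly the sample points $t_a,\dots,t_b$. For $j<a-1$ and $j>b$, nothing in the definition of $\phi_j$ changes. For $a\le j<b$, the two points lie in one run of each database and both noise bits are complemented, so $\phi_j$ is unchanged. For $j\in\{a-1,b\}$, the parity changes, so $\phi_j$ changes by exactly $1$. This proves the claim.

At most three runs of $x$ are not runs of $y$: the run containing $I$ and the two adjacent runs. The same holds with $x$ and $y$ exchanged. Hence $\prod_Rc_{m(R)}$ changes by a factor of at most $8$, and the total factor is at most $8/p^2$.

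For the second statement, let $E_a$ and $O_a$ be the sums of $\binom ajp^j$ over even and odd $j$, respectively. Since $\binom aj\le a\binom a{j-1}$, we have $O_a\le apE_a$. Consider the $a$-th of $L$ samples in a run, and put $b=L+1-a$. It is flipped exactly when $0\xi0$ has an odd number of switches on each side of it. This has probability

$$\frac{O_aO_b}{O_aO_b+E_aE_b}\le p^2ab\le p^2L^2.\qquad∎$$

### A.4 Proof of Lemma 4

Fix the partition. The path from the root to a uniform position chooses each child with probability $1/2$. Whenever it visits an interval with a cell as a child, it ends at the next step with probability at least $1/2$. Rank at least $j+2$ requires surviving $j$ such visits. This proves the bound on ranks.

For the moment bound, let $F(v)$ be the value of $\mathbb EN_C^4$ when Step 2 starts at $v$ and the position is uniform in $v$. The loads remain those of Step 1. Choose an absolute constant $A\ge2$ such that

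$$A\ge5\lambda^3(1+\lambda)(2+\lambda)e^{-\lambda}\quad\text{for all }\lambda\ge0,$$

and let $f(\lambda)=A\lambda/(1+\lambda)$. We prove by induction on $|v|$ that

$$\omega_v^4F(v)\le f(\lambda_v).\tag{3}$$

For a singleton, $\lambda_v\le1$ and the left side is $\lambda_v^4\le f(\lambda_v)$.

Otherwise, write $\lambda=\lambda_v$ and $u=1/(2+\lambda)$. The function $f$ is increasing and concave, and the children's loads sum to at most $\lambda$. The inductive hypothesis gives

$$\omega_v^4F(v)\le\lambda^4e^{-\lambda}+g(\lambda)^{-4}f(\lambda/2).$$

We have $f(\lambda/2)=(1-u)f(\lambda)$. The inequality $\tanh(\lambda/2)\le\lambda/2$ rearranges to $1-e^{-\lambda}\le2u\lambda$. Thus $g(\lambda)\ge1-u/5$, and $g(\lambda)^4\ge1-4u/5$. Since $1-u\le(1-4u/5)(1-u/5)$,

$$\omega_v^4F(v)\le\lambda^4e^{-\lambda}+(1-u/5)f(\lambda)\le f(\lambda),$$

where the last step uses the choice of $A$. This proves (3). At the root, it gives $\mathbb EN_C^4\le60^4A$. ∎

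### A.5 Proof of Lemma 5

A cell $C$ has at most $|C|/h_C\le1/(wk_C^2)$ sample points. Write $R=[a,b]$ and $R^\circ=[a+1,b]$, and note that $R^\circ$ contains no switch. A cell that meets $R$ but is not contained in $R^\circ$ contains $a$ or $b+1$. These cells contribute at most $2/w$ samples.

Every other cell meeting $R$ lies in a maximal dyadic subinterval of $R^\circ$. These subintervals have distinct parents, and each parent contains $a$ or $b+1$. They can therefore be arranged in at most two sequences, each with strictly nested parents. Consider one sequence $I_1,I_2,\dots$, with the largest parent first.

Draw the stopping decisions for all dyadic intervals independently in advance. Let $G_j$ be the number of cells that Step 2 would produce if started at $I_j$. The $I_j$ are disjoint, so the $G_j$ are independent. All loads inside $I_j$ are zero, so every non-singleton there splits with probability $1/4$. Hence

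$$\Pr[G_j=1]\ge\tfrac34,\qquad\mathbb EG_j\le\tfrac32,\qquad\mathbb EG_j^2\le4.$$

The last two bounds follow by induction on the height, using $\frac34+\frac14\cdot3=\frac32$ and $\frac34+\frac14(8+\frac92)\le4$.

Let $T_j$ be the number of $i<j$ with $G_i=1$. If Step 2 reaches $I_j$, then it has split the parent of each $I_i$ with $i<j$. Each such $I_i$ with $G_i=1$ is then a cell. So every cell inside $I_j$ has rank at least $1+T_j$, and these cells contain at most $G_j/(w(1+T_j)^2)$ samples in total. If $I_j$ is not reached, it contains no cell and the same bound holds.

By Hoeffding's inequality, $\Pr[T_j\le(j-1)/2]\le e^{-(j-1)/8}$. Since $T_j$ and $G_j$ are independent,

$$\left\|\frac{G_j}{(1+T_j)^2}\right\|_2\le2\left(\frac{16}{(j+1)^4}+e^{-(j-1)/8}\right)^{1/2}.$$

The right side is summable in $j$. Minkowski's inequality now gives $\|m(R)\|_2=O(1/w)$. ∎

### A.6 Proof of Theorem 1

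For $\varepsilon<4$, the claims hold with suitable absolute constants, so assume $\varepsilon\ge4$. The sample points are determined by the partition. By Lemmas 2 and 3, the partition and the noisy samples jointly satisfy (1) with factor $8e/p^2=e^\varepsilon$. The output is a function of this pair, so Lemma 1 gives privacy.

For accuracy, fix the padded database $x$. Let $t$ be a uniform position, $C$ its cell, $R(t)$ its run, and $L(t)=|R(t)|$. Call a position *lost* if it lies in a remainder or in a block on which $x$ is not constant.

If $wk_C^2|C|\le1$, then $h_C=1$ and no position of $C$ is lost. Otherwise $h_C\le2wk_C^2|C|$, and at most $(N_C+1)h_C$ positions of $C$ are lost. Thus

$$\Pr[t\text{ is lost}]\le2w\,\mathbb E\big[k_C^2(N_C+1)\,\mathbf 1\{wk_C^2|C|>1\}\big].\tag{4}$$

A position that is not lost is wrong only if the sample of its block is flipped, and this sample lies in $R(t)$. By Lemma 3 and $p^2\le22w^3$,

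$$\Pr[t\text{ is wrong but not lost}]\le22w^3\,\mathbb E\,m(R(t))^2.\tag{5}$$

Lemma 4 and Cauchy–Schwarz bound (4) by $O(w)$. Lemma 5 bounds (5) by $O(w)$. This proves the worst-case bound.

Now let $\Lambda(x)=(\mathbb E_tL(t)^{16})^{1/16}$. Since $m(R)\le|R|$, (5) is $O(w^3\Lambda(x)^2)$. In (4), bound the indicator by $(wk_C^2|C|)^2$ and put $\ell_C=|C|/(N_C+1)$. By Hölder's inequality, (4) is at most

$$2w^3\,\mathbb E\big[k_C^6(N_C+1)^3\ell_C^2\big]\le2w^3\big(\mathbb Ek_C^{48}\big)^{1/8}\big(\mathbb E(N_C+1)^4\big)^{3/4}\big(\mathbb E\ell_C^{16}\big)^{1/8}.$$

The runs cut $C$ into at most $N_C+1$ pieces. If their lengths are $l_j$, the average of $L$ over $C$ is at least $\sum_jl_j^2/|C|\ge\ell_C$. Jensen's inequality gives $\mathbb E\ell_C^{16}\le\Lambda(x)^{16}$. With Lemma 4, the total error is therefore $O(e^{-\varepsilon}\Lambda(x)^2)$.

Finally, let $X\sim\mu_\theta$. Even after padding, each $L(t)$ is stochastically at most one plus the sum of two geometric variables of mean $1/\theta$. So $\mathbb E\Lambda(X)^2\le(\mathbb E\Lambda(X)^{16})^{1/8}=O(\theta^{-2})$. ∎

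### A.7 Proof of Theorem 2

Let $\delta=\operatorname{err}_\theta(\mathcal M)$ and $m=\lceil1/\theta\rceil$. Then $3m+2\le\min\{4m,6/\theta\}$. At least half of $[n]$ can be covered by disjoint windows of length $3m+2$. In one such window $W$, the expected number of errors is at most $8\delta m$. Index its positions by $0,\dots,3m+1$.

Let $\mathcal I$ consist of the $m^2$ intervals $[a,b]$ with $1\le a\le m$ and $2m<b\le3m$. Since $(1-\theta)^{1/\theta}\ge1/4$, the constant $c_0=\frac12\cdot4^{-6}$ satisfies

$$\Pr[X_W=\mathbf 0]\ge c_0,\qquad\Pr[X_W=\mathbf 1_I]\ge c_0\theta^2\ge c_0/m^2\quad(I\in\mathcal I).$$

Let $Q_0$ and $Q_I$ be the laws of $Z_W$ given these events. With $D=8\delta m/c_0$, we obtain

$$\mathbb E_{Q_0}|Z_W|\le D,\qquad\frac1{m^2}\sum_{I\in\mathcal I}\mathbb E_{Q_I}d(Z_W,\mathbf 1_I)\le D.\tag{6}$$

All these patterns vanish at both ends of $W$, so they induce the same law for $X$ outside $W$. For each fixed value outside $W$, the patterns $\mathbf 0$ and $\mathbf 1_I$ give run neighbors. Lemma 1 therefore gives $Q_0\ge e^{-\varepsilon}Q_I$ pointwise.

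If $D\ge m/4$, then $\delta=\Omega(1)$ and we are done. Otherwise, let $S_I=\{z:d(z,\mathbf 1_I)\le2D\}$. These sets have three properties:

- By (6) and Markov's inequality, $\sum_IQ_I(S_I)\ge m^2/2$.
- Every $z\in S_I$ has $|z|\ge m-2D\ge m/2$.
- Every $z$ lies in at most $(8D+1)^2$ of them. Indeed, $z\in S_{[a,b]}\cap S_{[a',b']}$ implies $|a-a'|+|b-b'|\le4D$.

Consequently,

$$D\ge\frac m2\,Q_0\Big(\bigcup_IS_I\Big)\ge\frac m2\cdot\frac{\sum_Ie^{-\varepsilon}Q_I(S_I)}{(8D+1)^2}\ge\frac{e^{-\varepsilon}m^3}{4(8D+1)^2}.$$

If $D\le1$, then $D\ge e^{-\varepsilon}m^3/324$, so $\delta=\Omega(e^{-\varepsilon}/\theta^2)$. If $D>1$, then $D^3\ge e^{-\varepsilon}m^3/324$, so $\delta=\Omega(e^{-\varepsilon/3})$. ∎

### A.8 Proof of Theorem 3

**(a)** Define $a_i$ as in Section 4.1. Apply BDP with $K=\emptyset$ to the reports attaining all the $a_i$, and let $\theta\to0$. The two conditional laws of $X$ converge to the constant strings, so $\sum_ia_i\le\varepsilon$. For a uniformly random input, any estimate of bit $i$ is wrong with probability at least

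$$\tfrac12\sum_y\min\{B_i(y\mid0),B_i(y\mid1)\}\ge\tfrac12e^{-a_i}\ge\tfrac12(1-a_i).$$

Averaging over $i$ gives $1/100\ge\frac12(1-\varepsilon/n)$.

**(b)** Repeat the converse part of Lemma 1, using switching probability $1-\tau$ at the steps inside $I$ where $x$ switches. This gives (1) for $y=x\oplus\mathbf 1_I$, for every $x$ and every interval $I$. Let $\nu$ be the law of $\xi=X\oplus\mathcal M(X)$ for uniform $X$. Then

$$\nu(\xi\oplus\mathbf 1_I)\ge e^{-\varepsilon}\nu(\xi)\quad\text{for all }\xi,I,\qquad\nu(\{\xi:|\xi|\le n/50\})\ge\tfrac12.$$

Call a position *good* for $\xi$ if, in every interval containing it, fewer than a quarter of the bits of $\xi$ are ones. The other positions form a union of intervals of density at least $1/4$. A minimal subcover covers each point at most twice, so there are at most $8|\xi|$ such positions. If $|\xi|\le n/50$, there are thus at least $n/3-8n/50\ge n/6$ good positions $a\le n/2$, and at least $n/6$ good positions $b>n/2$.

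The map $(\xi,a,b)\mapsto\xi\oplus\mathbf 1_{[a,b]}$ is injective on these triples. Indeed, suppose $(\xi',a',b')$ has the same image and $a<a'$. Then $\xi$ and $\xi'$ are complementary on $[a,a'-1]$. One of them has density at least $1/4$ on $[a,a']$, contradicting the goodness of $a$ or $a'$. So $a=a'$, similarly $b=b'$, and then $\xi=\xi'$. Summing $\nu$ over the images gives $1\ge e^{-\varepsilon}\cdot\frac12(n/6)^2$.

**(c)** Let $k=\lfloor n/24\rfloor$, which we may assume is positive, and take $k$ disjoint windows of length $24$. For $\sigma\in\{0,1\}^k$, define a chain with a uniform start in which state $2$ never moves. At steps into positions of window $j$, state $\sigma_j$ stays put, and state $1-\sigma_j$ moves to $\sigma_j$ with probability $1/3$ and otherwise stays. At all other steps, every state stays put.

This chain is a limit of lazy chains with positive entries, so the BDP inequality for $i=1$ and $K=\emptyset$ holds for it. Let $Q_\sigma$ be the output law given $X_1=0$, and let $Q_*$ be the law of $\mathcal M(2,\dots,2)$. Then $Q_\sigma\le e^\varepsilon Q_*$ for every $\sigma$. For uniform $\sigma$ and $Z\sim Q_\sigma$, the mutual information satisfies

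$$I(\sigma;Z)\le\mathbb E_\sigma\mathrm{KL}(Q_\sigma\,\|\,Q_*)\le\varepsilon.$$

Given $X_1=0$, the expected number of positions in window $j$ where $X$ differs from $\sigma_j$ is at most $\sum_{t\ge0}(2/3)^t=3$. Guess $\sigma_j$ by reading $Z$ at a uniform position of the window, treating $2$ as $0$. The windows cover at least half of $[n]$, so the average error of these guesses is at most $3/24+2/100<1/4$. Independence of the $\sigma_j$, Fano's inequality and concavity of the binary entropy $H$ give

$$I(\sigma;Z)\ge k\big(\ln2-H(1/4)\big)\ge k/8.\qquad∎$$

### A.9 Proofs of Lemma 6 and Theorem 4

*Proof of Lemma 6.* Condition on $X_{i-2\ell}=X_{i+2\ell}=0$. Consider the event that each report $Y_j$ in the two windows takes a fixed value attaining $a_j$. By the Markov property, the likelihood ratio of this event between $X_i=1$ and $X_i=0$ is a product of one factor for each window $U$:

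$$\frac{\mathbb E\big[\exp\sum_{j\in U}a_jX_j\ \big|\ X_i=1,\ X_{i\pm2\ell}=0\big]}{\mathbb E\big[\exp\sum_{j\in U}a_jX_j\ \big|\ X_i=0,\ X_{i\pm2\ell}=0\big]}.$$

There are $2\ell$ steps between $i$ and the known bit on the side of $U$. If $X_i=1$, then $X$ is all ones on $U$ whenever exactly one of these steps is a switch and it is among the outer $\ell$ steps. This has conditional probability at least

$$\frac{\ell\theta(1-\theta)^{2\ell}}{2\ell\theta}\ge\frac{1-2\tau}2\ge\frac38.$$

If $X_i=0$, a one in $U$ requires at least two switches. This has conditional probability at most $2\tau^2/(1-2\tau)\le3\tau^2$. Since $e^{a(U)}\ge\tau^{-2}$, each factor is at least

$$\frac{\frac38e^{a(U)}}{1+3\tau^2e^{a(U)}}\ge\frac3{32\tau^2}\ge\frac1{11\tau^2}.$$

BDP bounds the product of the two factors by $e^\varepsilon$. ∎

*Proof of Theorem 4.* Set $\ell=\lfloor e^{-\varepsilon/4}/(8\theta)\rfloor$ and $\tau=\theta\ell$. The hypotheses give

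$$e^{-\varepsilon/4}/16\le\tau\le e^{-\varepsilon/4}/8,\qquad\ell\ge56\varepsilon,\qquad n\ge8\ell.$$

In particular, $1/(121\tau^4)>e^\varepsilon$ and $2\ln(1/\tau)\le7\varepsilon$. Take at least $n/(10\ell)$ disjoint segments of length $4\ell+1$. By Lemma 6 at the midpoint, the interior of each segment contains a window $U$ of length $\ell$ with $a(U)\le7\varepsilon$.

Let $h=\lfloor\ell/(56\varepsilon)\rfloor\ge1$. Each such $U$ contains at least $\ell/(4h)\ge14\varepsilon$ disjoint subwindows $V$ of length $2h$, and at most $7\varepsilon$ of them have $a(V)>1$. Altogether, there are at least $n/(80h)$ disjoint subwindows with $a(V)\le1$.

Fix one. For $0\le j\le2h$, let $A_j$ be the event that $X$ is $0$ just before $V$ and on the first $j$ positions of $V$, and is $1$ on the rest of $V$ and just after it. These events are disjoint, and each has probability $\frac12\theta(1-\theta)^{2h}\ge\theta/4$. They all induce the same law for $X$ outside $V$.

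For $0\le j<h$, passing from $A_j$ to $A_{j+h}$ changes $h$ ones in $V$ to zeros. Since $a(V)\le1$, the law of $Y$ given $A_{j+h}$ is pointwise at least $e^{-1}$ times its law given $A_j$. By the triangle inequality, the expected numbers of errors in $V$ under these two conditions sum to at least $h/e$. Summing over $j$, the expected number of errors in $V$ is at least $\theta h^2/(4e)$. Finally, $h\ge\ell/(112\varepsilon)$, so

$$\operatorname{err}_\theta\ge\frac{\theta h}{320e}=\Omega(\tau/\varepsilon)=\Omega(e^{-\varepsilon/4}/\varepsilon).\qquad∎$$

## References

[1] J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.

[2] A. Benvenuti and M. Hale. Differential privacy for Markov chain state trajectories. arXiv:2608.08341, 2026.

[3] D. Chakrabarti, J. Gao, A. Saraf, G. Schoenebeck, and F.-Y. Yu. Optimal local Bayesian differential privacy over Markov chains. arXiv:2206.11402, 2022.

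[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[5] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[6] X. He, A. Machanavajjhala, and B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. In *SIGMOD*, 2014.

[7] D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Transactions on Database Systems*, 2014.

[8] M. Lange, P. Guerra-Balboa, J. Parra-Arnau, and T. Strufe. Balancing privacy and utility in correlated data: A study of Bayesian differential privacy. *PVLDB*, 2025.

[9] L. Maßny, R. Bitar, F. Ye, and S. El Rouayheb. The right to be forgotten under correlation: Privacy-utility tradeoffs. arXiv:2610.17088, 2026.

[10] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

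[11] S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. In *SIGMOD*, 2017.

[12] B. Yang, I. Sato, and H. Nakagawa. Bayesian differential privacy on correlated data. In *SIGMOD*, 2015.

[13] F. Ye, Z. Liu, P. Parag, and S. El Rouayheb. Perfect privacy and strong stationary times for Markovian sources. arXiv:2601.16857, 2026.

[14] J. Zhang, X. Xiao, and X. Xie. PrivTree: A differentially private algorithm for hierarchical decompositions. In *SIGMOD*, 2016.

[15] J. Zhao, J. Zhang, and H. V. Poor. Dependent differential privacy for correlated data. In *IEEE Globecom Workshops*, 2017.
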